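# Upper and lower bounds on the number of components in a sum of pointwise minima of convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Dessel and Glineur enlarged the class of sums of clipped convex functions by letting each term be a minimum of any number of convex *components*. We ask how many components are really needed. The *arity* of a function is the least $k$ for which it is a finite sum of minima of $k$ convex functions of the same variables.

**Splitting.** For smooth strongly convex components, the worst-case arity is governed by the condition number $\kappa$. A minimum of $n$ such components has arity at most $\lceil(1-1/\kappa)n\rceil+1$, by an explicit formula. The factor $1-1/\kappa$ is optimal for every $\kappa$, and the worst-case arity stays bounded as $n\to\infty$ exactly when $\kappa-1=O(1/n)$.

**Rigidity.** Without a bound on the conditioning, every additional component enlarges the class, already in one variable. The $n$-means objective of every dataset in dimension at least two has arity exactly $n$. So does an explicit minimum of $n$ convex quadratics in four variables.

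## 1. Introduction

This paper is about objectives that can be written as

$$F=\sum_{s=1}^N G_s,\qquad G_s=\min_{l\in[k]}f_{s,l},\tag{SMC}$$

where $[k]=\{1,\dots,k\}$ and the *components* $f_{s,l}:\mathbb R^d\to\mathbb R$ are convex. Components may be repeated, so (SMC) covers a convex main term and terms of unequal sizes. We call (SMC) a *$k$-representation* of $F$, and the least possible $k$ the *arity* of $F$. Sums of clipped convex functions (SCC), whose nonconvex terms are minima of a convex function and a constant, have arity at most two.

**Goals.** Van Dessel and Glineur [1] pass from (SCC) to (SMC) in order to model more problems. We want to know when this passage is necessary. We put no restriction on the finite number $N$ of terms, and the components of a new representation need not be smooth or related to the original ones.

**Difficulty.** The arity cannot be read off a given formula. Let $F$ be continuous and piecewise affine, with all its kinks on finitely many hyperplanes $\{\ell_j=0\}$. It is classical that $\bar h=F+C\sum_j\max\{0,\ell_j\}$ is convex for large $C$ (see [8]). Hence

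$$F=\bar h+\sum_j\min\{0,-C\ell_j\}$$

is an (SCC) objective. This applies to both benchmarks of [1], piecewise-linear regression and $\ell_1$ facility location, although they are posed with 30 and 10 components per term.

**Motivation.** Flat kinks can thus be removed one at a time. Curved kinks are different, because the terms that carry them must share the curvature of $F$. This raises the following question.

> *(i) Into how small minima can a minimum of $n$ well-conditioned convex functions be split, and (ii) which objectives cannot be split at all?*

Put $q(x)=\frac12\|x\|^2$. Functions $h_1,\dots,h_n$ are *$\kappa$-conditioned* if, for some $\mu>0$ and $L=\kappa\mu$, all the functions $h_i-\mu q$ and $Lq-h_i$ are convex. Let $K(n,\kappa)$ be the largest arity of $\min_i h_i$ over such families, in all dimensions.

**Theorem 1.1 (Worst-case arity).** *Let $n\ge2$, $\kappa>1$, $\theta=1-1/\kappa$ and $K=K(n,\kappa)$. Then*

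1. $K\le\lceil\theta n\rceil+1$;
2. $K\ge\theta n-O\big(n\sqrt{\log\log n/\log n}\big)$ *as $n\to\infty$, uniformly in $\kappa$;*
3. $K\log_2(2K)\ge\theta n/5500$;
4. $K\ge n\kappa/(n+\kappa-1)$, *so that $K=n$ when $\kappa>(n-1)^2$.*

In particular, for every $\kappa>1$,

$$\lim_{n\to\infty}\frac{K(n,\kappa)}{n}=1-\frac1\kappa .$$

Two components suffice when $\kappa\le n/(n-1)$, and no fixed number suffices once $n(\kappa-1)\to\infty$ with $n$. The next theorem addresses question (ii).

**Theorem 1.2 (Exact arities).**

(a) *Let $m\ge2$ and $\alpha\ge1$. For every nonempty finite family of points $\beta_j\in\mathbb R^m$, the Euclidean clustering objective*
$$F(x_1,\dots,x_n)=\sum_j\min_{l\in[n]}\|x_l-\beta_j\|^\alpha$$
*has arity $n$.*

(b) *Let $\omega_1,\dots,\omega_n$ be distinct complex numbers of modulus one. On $\mathbb C^2=\mathbb R^4$, the following minimum of convex quadratics has arity $n$:*
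$$F(y,z)=\min_{i\in[n]}\big\{|z|^2+\operatorname{Re}\big(\bar\omega_i(y-z^2)\big)\big\}.$$

(c) *For $c>1$, the function $F(x)=x^2+(c-1)\operatorname{dist}(x,\mathbb Z)^2$ on $\mathbb R$ has arity $\lceil c\rceil$.*

Replacing the $\ell_1$ norm by the Euclidean norm in a planar location problem with $n$ facilities therefore raises the arity from at most two to exactly $n$.

### 1.1 Related work

Sums of clipped functions were studied by Liu and Jiang [2] and by Barratt, Angeris and Boyd [3]. These papers and [1] develop algorithms and reformulations for a given representation. We know of no earlier result that separates the classes (SMC) for different $k\ge2$, or that relates $k$ to conditioning.

The closest question concerns *affine* components. Wang and Sun [4] proved that every continuous piecewise affine function on $\mathbb R^d$ is a signed sum of maxima of $d+1$ affine functions. This is sharp [5, 6], and Koutschan, Ponomarchuk and Schicho [7] determine the least number for a given function. We borrow the word arity from [6, 7]. Their obstructions disappear here, since piecewise affine functions have arity at most two in our sense. Conversely, Theorem 1.2(b,c) shows that convex components admit no bound in terms of $d$ alone.

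Our lower bounds lead to Minkowski sums that approximate a simplex. The indecomposability of simplices is classical, and Bakaev, Brunck and Yehudayoff [9] prove a stable version. The sum of coordinate maxima in Section 4.2 is a variant of their empty-corner functional. They compare a body with an enclosing simplex, which in our setting would give a bound below $\kappa$ however large $n$ is. Linear growth in $n$ needs different estimates. For these we use the second-moment method, Stein's identity, the width of a set of gradients as a complexity measure (as in Eldan [10]), and the sampling argument of Clarkson and Shor [11].

### 1.2 Contributions

- First, we split a minimum of $n$ conditioned functions into at most $n+1$ smaller minima (Section 2).
- Second, we show that sets on which components tie constrain every representation. This and a one-dimensional averaging argument give Theorem 1.2 and Theorem 1.1(4) (Section 3).
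- Finally, we prove Theorem 1.1(2,3) on one explicit family of diagonal quadratics (Section 4).

### 1.3 Preliminaries

The norm $\|\cdot\|$ is Euclidean and $t_+=\max\{t,0\}$. For $A\subseteq[n]$ and $p\in\mathbb R^n$, we write $\mathbf 1_A$ for the indicator vector and $p(A)=\sum_{i\in A}p_i$.

As in [1], the *active set* of term $s$ is $\mathcal A_s(x)=\{l:f_{s,l}(x)=G_s(x)\}$. A *selection* $\sigma\in[k]^N$ defines a convex function $F_\sigma=\sum_sf_{s,\sigma_s}\ge F$.

**Definition 1.3 (Model).** A *$k$-model* of a function $g$ is a family of nonempty compact convex sets $P_{s,l}$, for $s\in[N]$ and $l\in[k]$, such that

$$g=\sum_sg_s,\qquad g_s(u)=\min_{l\in[k]}\ \max_{p\in P_{s,l}}\langle p,u\rangle .$$

We set $P_s=\bigcup_lP_{s,l}$ and $P=P_1+\dots+P_N$.

The subdifferentials $\partial f_{s,l}(x)$ with $l\in\mathcal A_s(x)$, repeated if necessary, form a $k$-model of the directional derivative $F'(x;\cdot)$. We call it the *model at $x$*.

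Two operations on models will be used. Restricting $g$ to a subspace projects the sets onto that subspace. Translating the sets of term $s$ by $b_s$ translates $P$ by $\sum_sb_s$ and adds $\langle\sum_sb_s,\cdot\rangle$ to $g$.

## 2. Equivalent representations with fewer components

Let $h_1,\dots,h_n$ be $\kappa$-conditioned. For nonempty $A\subseteq[n]$, put $h_A=\min_{i\in A}h_i$. Then $h_A-\mu q$ is a minimum of $|A|$ convex functions. In contrast, $Lq-h_A=\max_{i\in A}(Lq-h_i)$ is a *single* convex function. The next identity exploits this difference.

**Lemma 2.1 (Covering identity).** *Suppose that nonempty sets $X_1,\dots,X_b\subseteq X\subseteq[n]$ cover each element of $X$ exactly $t$ times. Then*

$$t\,h_X-\sum_{j=1}^bh_{X_j}+(b-t)Lq=\min_{i\in X}\ \sum_{j:\,i\notin X_j}(Lq-h_{X_j}).\tag{1}$$

*The right side needs only one convex component for each distinct membership pattern $\{j:i\in X_j\}$.*

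*Proof.* For every $i\in X$ we have $\sum_{j:\,i\in X_j}h_{X_j}\ge t\,h_X$, with equality wherever $h_i=h_X$. So $t\,h_X$ is the minimum of these sums. Now add $(b-t)Lq-\sum_jh_{X_j}$ to both sides. ∎

The case $b=2$, $t=1$ *merges* two disjoint sets at the price of one term with two components.

**Theorem 2.2 (Splitting).** *If $2\le k\le n$ and $\theta\le(k-1)/n$, then $h_{[n]}$ has a $k$-representation with at most $n+1$ terms.*

*Proof.* The four fractions

$$\frac{k-1}{n},\qquad\frac kn,\qquad\frac{k-1}{n-1},\qquad\frac{k}{n+1}$$

lie in $[(k-1)/n,k/n]$, and one of them has even numerator and even denominator. Halving both gives integers $1\le t\le r\le\lceil n/2\rceil$ with $\theta\le t/r\le k/n$. Put $a=\lfloor n/k\rfloor$. Since $2ak\ge(a+1)k>n$, we have $r\le ak\le n$.

Write the list $1,\dots,n$ a total of $t$ times in succession. As $r\le tn\le rk$, we can cut it into $r$ nonempty consecutive *blocks* of length at most $k$. Gather consecutive blocks $a$ at a time into *groups* $X_1,\dots,X_b$, the last of which may have fewer blocks. Then $b=\lceil r/a\rceil\le k$.

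A group has length at most $n$, so it repeats no index. Hence the groups cover every index exactly $t$ times. Going around $[n]$ cyclically, the membership pattern changes only where a group ends. There are therefore at most $b\le k$ patterns.

Add the following functions, each a minimum of at most $k$ convex components:

- $h_B-\mu q$ for each of the $r$ blocks $B$;
- the $r-b$ instances of (1) that merge the blocks successively into their groups;
- the instance of (1) for $X_1,\dots,X_b$ and $X=[n]$.

The sum telescopes to

$$t\,h_{[n]}+\big((r-t)L-r\mu\big)q=t\,h_{[n]}-L(t-r\theta)\,q.$$

Add the convex function $L(t-r\theta)q$ to one term and divide by $t$. The number of terms is $2r-b+1\le n+1$. ∎

Taking $k=\lceil\theta n\rceil+1$ proves Theorem 1.1(1), which is trivial if this number exceeds $n$.

*Remark 1 (Extra variables).* It matters that the variables are kept fixed. Let $\Delta^n$ be the standard simplex. Wherever $|h_i-h_j|\le M$ for all $i,j$,

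$$\min_ih_i(x)=\min_{t\in\Delta^n}\Big\{\max_i\big(h_i(x)-M(1-t_i)\big)+M\sum_i\min\{t_i,1-t_i\}\Big\}.$$

A vertex of $\Delta^n$ attains the left side. Conversely, if $t_j$ is the largest coordinate, the last sum is at least $1-t_j$, so the expression in braces is at least $h_j(x)$. Since $\min\{t_i,1-t_i\}=t_i+\min\{0,1-2t_i\}$, this lifting is an (SCC) problem in $(x,t)$.

## 3. Objectives that cannot be split

### 3.1 Rationale

An unknown representation may have many kinks that cancel in the sum. We control them by minimizing the *degeneracy factor* $\prod_s|\mathcal A_s(x)|$ of [1] over a curved set $E$. Near a minimizer, every active selection agrees with $F$ along $E$.

**Lemma 3.1 (Ties).** *Fix a representation of $F$ and a nonempty set $E\subseteq\mathbb R^d$. There is a nonempty relatively open set $W\subseteq E$ on which all active sets are constant. For every $x\in W$, the model at $x$ satisfies*

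$$F(x')\ge F(x)+\langle p,x'-x\rangle\qquad\text{for all }p\in P,\ x'\in W.\tag{2}$$

*Proof.* Let $\hat x$ minimize $\prod_s|\mathcal A_s(x)|$ over $E$. By continuity, $\mathcal A_s(x)\subseteq\mathcal A_s(\hat x)$ near $\hat x$. On $E$, minimality forces equality, and this gives $W$. Every $p\in P$ is a subgradient at $x$ of some $F_\sigma$ with $\sigma_s\in\mathcal A_s(x)$ for all $s$. This $F_\sigma$ equals $F$ on $W$. ∎

### 3.2 Euclidean clustering

*Proof of Theorem 1.2(a).* Let $n\ge2$ and consider a $k$-representation. Translate the data so that $0$ is a vertex of their convex hull, and let $\omega$ be its multiplicity. Choose a unit vector $w$ with $\langle w,\beta_j\rangle>0$ for all $\beta_j\ne0$. These points are strictly closer to $w$ than to $-w$.

Restrict the representation to $x_n=w$. For $x_1,\dots,x_{n-1}$ near $-w$,

$$F=\text{const}+\omega\min\{1,\|x_1\|^\alpha,\dots,\|x_{n-1}\|^\alpha\}.$$

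Apply Lemma 3.1 to the set $E$ of tuples of unit vectors in this neighbourhood, and fix $x\in W$. Since $F$ is constant on $E$, (2) says that for $(p_1,\dots,p_{n-1})\in P$ the function $\langle p_i,\cdot\rangle$ has a local maximum on the unit sphere at $x_i$. As $m\ge2$, we can differentiate twice along a great circle, which gives $\langle p_i,x_i\rangle\ge0$.

Restrict the model to the directions $(u_1x_1,\dots,u_{n-1}x_{n-1})/(\omega\alpha)$. We obtain a $k$-model of

$$g(u)=\min\{0,u_1,\dots,u_{n-1}\}\qquad\text{with}\qquad P\subseteq\mathbb R^{n-1}_+ .$$

Let $b_s$ be the coordinatewise minimum of $P_s$, so that $\sum_sb_s\ge0$. Translate term $s$ by $-b_s+\frac1N\sum_{s'}b_{s'}$. This leaves $g$ unchanged and makes every $g_s$ nondecreasing. Consequently, $u\le u'$ and $g(u)=g(u')$ imply $g_s(u)=g_s(u')$ for all $s$.

Choose $s$ with $g_s(-\mathbf 1)=-\lambda<0$. Then $g_s=0$ on $\mathbb R_+^{n-1}$, and $g_s(u)=-\lambda$ whenever $\min_iu_i=-1$. So any two distinct vectors $u,u'$ among $-e_1,\dots,-e_{n-1},\mathbf 1$ satisfy

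$$g_s(u+u')>g_s(u)+g_s(u').$$

The support functions defining $g_s$ are subadditive and dominate $g_s$. None of them can therefore attain the minimum at two of these $n$ vectors, and $k\ge n$. ∎

### 3.3 Quadratics in four variables

*Proof of Theorem 1.2(b).* Write $\langle a,b\rangle=\operatorname{Re}(\bar ab)$. Given a $k$-representation, apply Lemma 3.1 to $E=\{(z^2,z):z\in\mathbb C\}$. The active sets are constant for $z$ in some open disc. There the functions $c_s(z)=G_s(z^2,z)$ sum to $|z|^2$.

If $(\eta,\zeta)$ is a subgradient of an active component of term $s$ at $(z^2,z)$, then for small $w$,

$$c_s(z+w)+c_s(z-w)-2c_s(z)\ge2\langle\eta,w^2\rangle.\tag{3}$$

Subgradients are locally bounded, so $c_s$ is locally convex after adding a multiple of $|z|^2$. By Alexandrov's theorem, a convex function has a second-order expansion almost everywhere. Fix a point $z$ at which every $c_s$ has one.

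The quadratic part of the expansion of $c_s$ can be written uniquely as $r_s|w|^2+\langle b_s,w^2\rangle$, with $r_s\in\mathbb R$ and $b_s\in\mathbb C$. We have $\sum_sr_s=1$ and $\sum_sb_s=0$, and (3) gives $|\eta-b_s|\le r_s$.

Restrict the model at $(z^2,z)$ to the $y$-directions and translate term $s$ by $-b_s$. The result is a model of $g(u)=\min_i\langle\omega_i,u\rangle$ in which $P_s$ lies in the disc of radius $r_s$ about $0$. Hence $g_s(-\omega_i)\ge-r_s$. Equality holds for all $s$ and $i$, because $g(-\omega_i)=-1$.

Choose $s$ with $r_s>0$. The equality $g_s(-\omega_i)=-r_s$ forces $P_{s,l}=\{r_s\omega_i\}$ for some $l$. These $n$ points are distinct, so $k\ge n$. ∎

### 3.4 One variable

*Proof of Theorem 1.2(c) and Theorem 1.1(4).* Let $n\ge c$ be an integer. Let $\psi$ be the even, $n$-periodic $C^1$ function with $\psi(0)=0$ and

$$\psi''=2(c-1)\ \text{ on }(0,\tfrac12),\qquad\psi''=-\frac{2(c-1)}{n-1}\ \text{ on }(\tfrac12,\tfrac n2).$$

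It increases on $[0,n/2]$, so $F(x)=\min_{i\in[n]}\{x^2+\psi(x-i)\}$. The second derivatives of these components take the values $2c$ and $2(n-c)/(n-1)\ge0$. Thus the arity is at most $\lceil c\rceil$. For $c=n\kappa/(n+\kappa-1)$ the components are $\kappa$-conditioned. Both statements now follow if every $k$-representation has $k\ge c$.

Say that a selection $\sigma$ *occurs* in an interval if $F_\sigma=F$ somewhere in it. Fix a large integer $M$ and start from a closed interval of length $M^{k^N}$. Whenever one of its $M$ equal closed subintervals misses an occurring selection, pass to that subinterval. This happens fewer than $k^N$ times. We end with an interval $I=[x_0,x_0+\ell]$, with $\ell\ge M$, such that every selection occurring in $I$ occurs in all $M$ of its subintervals.

Let $\sigma$ occur in $I$, and let $x\in I$ lie outside the two end subintervals. Then $F_\sigma=F$ at points on both sides of $x$ within distance $2\ell/M$. Convexity of $F_\sigma$ and the bounds $x^2\le F(x)\le x^2+c$ give

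$$0\le f_{s,\sigma_s}(x)-G_s(x)\le F_\sigma(x)-F(x)\le(4+c)\ell^2/M^2.\tag{4}$$

Fix a smooth probability density $\chi$ with compact support in $(0,1)$, and put

$$\Lambda(f)=\ell^{-2}\int_0^1\chi''(t)f(x_0+\ell t)\,dt.$$

This is an average of the distributional second derivative of $f$. As $M\to\infty$, we have $\Lambda(F)=2+o(1)$. By (4), every component that is active somewhere in $I$ satisfies $0\le\Lambda(f_{s,l})=\Lambda(G_s)+o(1)$. The sum $H$ of these components therefore satisfies

$$\Lambda(H)\le k\Lambda(F)+o(1)=2k+o(1).$$

At almost every $x\in I$, all components are twice differentiable and some $F_\sigma$ touches $F$ from above. There $H''\ge F_\sigma''\ge2c$. Since $H$ is convex, $\Lambda(H)\ge2c$. Hence $k\ge c$. ∎

## 4. Optimality of the splitting

### 4.1 A worst-case instance

Take variables $y\in\mathbb R^n$ and $z=(z_A)_{A\subseteq[n]}$, and define

$$Y(z)=\frac{\kappa-1}{2}\sum_Az_A^2\mathbf 1_A,\qquad h_i(y,z)=y_i-Y_i(z)+\frac12\|y\|^2+\frac\kappa2\|z\|^2.\tag{5}$$

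These quadratics have diagonal Hessians with entries in $\{1,\kappa\}$. Throughout this section, $k\le n$ denotes the arity of $F=\min_ih_i$.

**Proposition 4.1.** *For every $T>1/\theta$, the function $g(u)=\min_{i\in[n]}u_i$ has a $k$-model such that*

$$p([n])=1\quad\text{and}\quad p(A)\le T\qquad\text{for all }p\in P,\ A\subseteq[n].\tag{6}$$

*Proof.* All the $h_i$ tie on

$$E=\{(Y(z)+\lambda\mathbf 1,z):|\lambda|<\varepsilon,\ \|z\|<\varepsilon\},$$

where $F=\lambda+\frac12\|y\|^2+\frac\kappa2\|z\|^2$. Take $(y,z)\in W$ from Lemma 3.1. For $(\eta,\zeta)\in P$, (2) says that $F-\langle(\eta,\zeta),\cdot\rangle$ has a local minimum along $E$ at $(y,z)$. Put $p=\eta-y$. The first derivative in $\lambda$ and the second derivative in $z_A$ give

$$p([n])=1,\qquad\kappa+\|\partial_{z_A}Y(z)\|^2-(\kappa-1)\,p(A)\ge0.$$

Thus $p(A)\le1/\theta+(\kappa-1)n\varepsilon^2\le T$ for small $\varepsilon$. Finally, $F'((y,z);(u,0))=g(u)+\langle y,u\rangle$. It remains to restrict the model to the $y$-directions and translate one term by $-y$. ∎

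*Remark 2 (Dimension $n+1$).* Non-quadratic components avoid the exponential dimension. In (5), take $z\in\mathbb R$ and $Y\in C^{1,1}$ with $Y(0)=Y'(0)=0$ and $Y''=(\kappa-1)\mathbf 1_{A(z)}$ almost everywhere. Choose $A(z)$ to take every value on a set of positive measure in every interval. For each $A$, the computation above gives $p(A)\le T$ on a dense subset of $W$. By Fort's theorem [12], an upper semicontinuous map with nonempty compact values in a metric space is continuous outside a meagre set. So at some point of $W$ all the maps $\partial f_{s,l}|_W$ are continuous, and (6) holds there.

### 4.2 Fixed condition number

*Proof of Theorem 1.1(2).* In the model of Proposition 4.1, choose points $p_{s,l}\in P_{s,l}$ and set

$$v_{s,l}=p_{s,l}-p_{s,1},\qquad\phi_s(A)=\max_lv_{s,l}(A)\ge0,\qquad R_s=\max_l\|v_{s,l}\|.$$

By (6), the coordinates of each $v_{s,l}$ sum to zero, and those of $p^0=\sum_sp_{s,1}$ sum to one. From $g(-e_i)=-1$ we get $\sum_s\phi_s(\{i\})\ge1-p_i^0$. From (6) we get $\sum_s\phi_s(A)\le T-p^0(A)$. Let $A_\rho$ contain each index independently with probability $\rho\in(0,1)$. Then

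$$\sum_s\sum_i\phi_s(\{i\})\ge n-1,\qquad\sum_s\mathbb E\,\phi_s(A_\rho)\le T.\tag{7}$$

For a zero-sum vector $v$ and independent uniform signs $\epsilon_i$, Khintchine's inequality gives

$$\mathbb E\,v(A_{1/2})_+=\tfrac14\,\mathbb E\Big|\sum_i\epsilon_iv_i\Big|\ge\frac{\|v\|}{4\sqrt3}.$$

Together with (7), this yields $\sum_sR_s\le7T$.

We now compare the two quantities in (7) term by term. Fix $s$ and drop it from the notation. Partition $[n]$ into possibly empty classes $C_1,\dots,C_k$ with $\sum_i\phi(\{i\})=\sum_lv_l(C_l)$, and fix an integer $b\ge2$. By Cauchy–Schwarz, the classes with more than $b$ elements contribute at most $nR/\sqrt b$ in total. Replace each of them by the empty set, and define

$$Z=\frac1k\sum_l\rho^{-|C_l|}\,\mathbf 1\{C_l\subseteq A_\rho\}.$$

The summands are independent, so $\mathbb EZ=1$ and $\operatorname{Var}Z\le\rho^{-b}/k$. Since $v_l$ has zero sum,

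$$\mathbb E[Z\phi(A_\rho)]=\frac1k\sum_l\mathbb E\,\phi(A_\rho\cup C_l)\ge\frac1k\sum_l\mathbb E\,v_l(A_\rho\cup C_l)=\frac{1-\rho}{k}\sum_lv_l(C_l).$$

The Efron–Stein inequality [13, Theorem 3.1] states that $\operatorname{Var}\phi\le\sum_i\mathbb E(\phi-\phi^{(i)})_+^2$, where $\phi^{(i)}$ is obtained by resampling the membership of $i$. If $v_l$ attains the maximum at $A_\rho$, then $\phi-\phi^{(i)}\le|(v_l)_i|$. So $\operatorname{Var}\phi\le R^2$, and

$$\mathbb E[Z\phi]\le\mathbb E\phi+R\sqrt{\rho^{-b}/k}.$$

Restoring the large classes, we have proved

$$\sum_i\phi(\{i\})\le\frac{k\,\mathbb E\phi(A_\rho)+R\sqrt{k\rho^{-b}}}{1-\rho}+\frac{nR}{\sqrt b}.$$

Sum over $s$, use (7), divide by $T$, and let $T\downarrow1/\theta$. With $\rho=1/b$ and $k\le n$, we obtain

$$k\ge\theta n-1-\frac nb-\frac{7n}{\sqrt b}-7\sqrt{n\,b^b}.$$

For large $n$, take $b=\lfloor\log n/(2\log\log n)\rfloor$, so that $b^b\le\sqrt n$. ∎

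### 4.3 Condition number close to one

The previous bound is empty when $\theta$ tends to zero quickly. In that regime we test the model at a random base point.

Let $\xi$ be uniform on $[-1,1]^n$ and put $\tau_i=(1-\xi_i^2)/2$. Fix a seminorm $\nu$ on $\mathbb R^n$ and put $w=\mathbb E\nu(\xi)$. A function $D$ has *cost at most $\gamma$* if it is a difference of two convex functions that are $\gamma$-Lipschitz with respect to $\nu$. Costs are subadditive under sums and differences. Almost everywhere, define

$$j_i(D)=\big(3|\partial_iD(\xi)|-|D(\xi)|\big)_+ .$$

**Lemma 4.2 (Near-ties).** *If $D$ has cost at most $\gamma$, then $\mathbb E\sum_i\tau_i\,j_i(D)\le90\gamma w$.*

The proof is in Appendix A. The constant does not depend on $n$. We use the lemma to bound the gap between a minimum and its linearization,

$$Q_i(G)=G(\xi)-3\partial_iG(\xi)-G(\xi-3e_i).$$

**Lemma 4.3.** *Let $f_1,\dots,f_k$ be convex and $1$-Lipschitz with respect to $\nu$, and let $G=\min_lf_l$. Then*

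$$\mathbb E\sum_i\tau_iQ_i(G)\le914\,k\log_2(2k)\,w.$$

*Proof.* By convexity,

$$Q_i(G)\le\max_l\big[3\partial_i(f_l-G)-(f_l-G)\big](\xi).$$

Rank the components by increasing value at $\xi$, breaking ties by index. Let $\lambda_r$ be the pointwise average of the $r$ smallest components. If $l$ has rank in $[r,2r)$, then $f_l\ge\lambda_r\ge G$ at $\xi$. Letting $r$ run over the powers of two in $[1,k]$, we get

$$Q_i(G)\le\sum_r\Big[j_i(\lambda_r-G)+\sum_{l:\ \operatorname{rank}(l)<2r}j_i(f_l-\lambda_r)\Big].\tag{8}$$

For a given $r$, let $S\subseteq[k]$ contain each index with probability $1/(2r)$, independently of the other indices and of $\xi$. Put $G_S=\min_{l\in S}f_l$. An index of rank below $2r$ is the lowest-ranked member of $S$ with probability at least $1/(2er)$. Two Lipschitz functions have equal gradients almost everywhere on the set where they agree. Hence, for almost every $\xi$, the inner sum in (8) is at most

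$$2er\;\mathbb E_S\big[\mathbf 1\{S\ne\emptyset\}\,j_i(G_S-\lambda_r)\big].$$

In any subfamily of the $f_l$, the sum of the $t$ largest values is convex and $t$-Lipschitz. It follows that $G_S$, $G$ and $\lambda_r$ have costs at most $|S|$, $k$ and $k/r$. By Lemma 4.2, each $r$ contributes at most

$$90w\Big[2k+2er\Big(\frac{k}{2r}+\frac kr\Big)\Big]\le914\,kw$$

to $\mathbb E\sum_i\tau_iQ_i(G)$. There are at most $\log_2(2k)$ values of $r$. ∎

*Proof of Theorem 1.1(3).* In the model of Proposition 4.1, define the seminorms

$$\nu_s(u)=\max_{p,p'\in P_s}\langle p-p',u\rangle.$$

By (6), every $p\in P$ has $\|p\|_1\le2T$. Hence $\sum_s\nu_s(\xi)\le4T$.

After subtracting the linear function given by one point of $P_s$, all components of $g_s$ are $1$-Lipschitz with respect to $\nu_s$. The operator $Q_i$ is linear and vanishes on linear functions. So Lemma 4.3 gives

$$\mathbb E\sum_i\tau_iQ_i(g)\le3656\,T\,k\log_2(2k).$$

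On the other hand, $g(\xi)\ge-1$ and $g(\xi-3e_i)=\xi_i-3$, so $Q_i(g)\ge2-\xi_i-3\partial_ig(\xi)$. We have $\mathbb E\tau_i=\frac13$, $\mathbb E\tau_i\xi_i=0$ and $\sum_i\tau_i\partial_ig\le\frac12$. The left side above is therefore at least $\frac23n-\frac32$. Letting $T\downarrow1/\theta$ gives $\theta n\le5500\,k\log_2(2k)$, and $k\le K(n,\kappa)$. ∎

## 5. Conclusion

The number of components per term is an intrinsic feature of an (SMC) objective. It collapses to two for polyhedral models and cannot be reduced at all for Euclidean clustering in dimension at least two. For components of condition number $\kappa$, the fraction that can always be removed tends to exactly $1/\kappa$.

These results concern exact representations in the original variables. Uniform approximation on a compact set is always possible with clipped terms, through piecewise affine interpolation. We also do not claim that splitting speeds up any solver.

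Two questions remain open. When $\theta\to0$ and $\theta n\to\infty$, our bounds can differ by a factor of order $\log(\theta n)$. We also do not know whether the arity of a minimum of $n$ conditioned functions stays bounded in $n$ when both $\kappa$ and the dimension are fixed.

## Appendix A. Proof of the near-tie lemma

By scaling we may take $\gamma=1$. Write $D=a-b$, with $a,b$ convex and $1$-Lipschitz with respect to $\nu$. Mollification preserves these properties, and the mollified gradients converge boundedly almost everywhere. We may therefore assume that $a$ and $b$ are smooth. Subscripts on $a,b,D$ denote partial derivatives.

Integration by parts gives Stein's identity for $C^1$ vector fields $V$:

$$\mathbb E\sum_j\tau_j\partial_jV_j=\mathbb E\langle\xi,V\rangle.\tag{9}$$

Put $H=\sum_i\tau_i(a_{ii}+b_{ii})$. By (9), $\mathbb EH\le2w$. By convexity of $a$ and $b$, the operator norm and the absolute trace of the matrix $(\sqrt{\tau_i\tau_j}\,D_{ij})$ are both at most $H$. We also have $\mathbb E|\langle\xi,\nabla D\rangle|\le2w$. Finally, Jensen's inequality gives $w\ge\mathbb E\nu(\xi_ie_i)=\nu(e_i)/2$, so $|D_i|\le4w$.

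Define

$$B(u,v)=\int_0^u(3|v|-|t|)_+\,dt.$$

This function is $C^1$, with $|B|\le\frac92v^2$ and $|\partial_vB|\le9|v|$. For $\varepsilon>0$, set

$$\Gamma=\varepsilon+\sum_i\tau_iD_i^2,\qquad\varphi=\frac1\Gamma\sum_i\tau_iB(D,D_i),\qquad J=\sum_i\tau_i\,j_i(D).$$

Then $|\varphi|\le\frac92$. Applying (9) to $V=\varphi\nabla D$ yields

$$\mathbb E\sum_j\tau_jD_j\,\partial_j\varphi=\mathbb E\Big[\varphi\Big(\langle\xi,\nabla D\rangle-\sum_j\tau_jD_{jj}\Big)\Big]\le18w.\tag{10}$$

Differentiating $\varphi$, and using $\partial_j\tau_j=-\xi_j$, we find

$$\begin{aligned}\sum_j\tau_jD_j\,\partial_j\varphi={}&\frac{\Gamma-\varepsilon}{\Gamma}\,J+\frac1\Gamma\sum_{i,j}\tau_i\tau_j\big(\partial_vB(D,D_i)-2\varphi D_i\big)D_{ij}D_j\\&-\frac1\Gamma\sum_j\tau_j\xi_jD_j\big(B(D,D_j)-\varphi D_j^2\big).\end{aligned}$$

Since $|\partial_vB(D,D_i)-2\varphi D_i|\le18|D_i|$, the second term on the right has absolute value at most $18H$. Since $|B(D,D_j)-\varphi D_j^2|\le9D_j^2$, the third has absolute value at most $9\max_j|D_j|\le36w$. Combining these bounds with (10) gives

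$$\mathbb E\Big[\frac{\Gamma-\varepsilon}{\Gamma}\,J\Big]\le18w+36w+36w=90w.$$

The function $J$ vanishes wherever $\sum_i\tau_iD_i^2=0$. Monotone convergence as $\varepsilon\downarrow0$ therefore gives $\mathbb EJ\le90w$. ∎
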